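# Feature Dependencies of Bounded Order at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature discovery in multi-agent reinforcement learning rests on the hope that conjunctions over a few agents can capture the value of a whole team. We prove this for teams whose agents have at most $q$ states each, move independently, and share a reward that is a 1-Lipschitz function of $d$ bounded team averages. The agents may all differ, their dynamics may change at every step, and no mixing or convexity is assumed. The time-normalized optimal value is then uniformly within $\varepsilon$ of a linear combination of conjunctions over $k=d^2(2q/\varepsilon)^{O(q^3)}$ agents. This order depends on neither the team size nor the horizon or discount factor. The analysis also gives a planner that is $\varepsilon$-optimal in expectation and runs in time linear in the team size and the horizon when $q$, $d$, $\varepsilon$ and the number of local actions are fixed. Finally, we show that the order must grow with $q$, and that it can be linear in the team size once a single agent affects the transitions of the others.

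## 1. Introduction

The joint state space of a team is exponential in the number of agents. A linear approximator with one binary feature per (agent, local state) pair is small, but it cannot express how one agent's worth depends on the others. Conjunctions of these features can express anything, at exponential cost. Geramifard et al. (2011) proposed incremental Feature Dependency Discovery (iFDD), which adds conjunctions gradually, and conjectured that features over low-dimensional subspaces are what allow such methods to scale. Their guarantee is asymptotic and lets the representation grow to a full table. It leaves open whether a good low-order representation exists.

There is reason for doubt. Factored rewards and dynamics do not give a factored value function (Koller & Parr, 1999). Even when agents move independently, a central controller can change everyone's plan after one agent's bad luck, and it can do so at every step. A long mission also gives each agent time to develop needs on its own time scale. One would therefore expect the order of the dependencies to grow with the horizon.

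We show that it does not, provided the agents have boundedly many states, move independently, and influence a Lipschitz reward only through team averages. Draw $k$ agents at random and solve their problem as if they were the whole team. The result estimates the team's normalized optimal value to additive error $\varepsilon$, for a $k$ that is independent of the team size and of the horizon (Thm. 3.7). Averaging such solutions gives a uniform approximation by conjunctions of order $k$. One simulated trajectory of the small team is also enough to build a near-optimal policy for the large one (Thm. 3.8). The representation result extends to rewards that average arbitrary bounded interactions over all pairs, or all $r$-tuples, of agents (Corollary 3.9).

## 2. Preliminaries

**Teams** A team has $N$ agents and acts at times $0,\dots,H-1$. Agent $j$ has states $[q]$, with $q\ge2$, a finite action set $\mathcal A$, and transition kernels $P^j_t(\cdot\mid s,a)$. Given their states and actions, the agents move independently, as in Becker et al. (2004). Each agent also has *signatures* $\psi^j_t:[q]\to[-1,1]^d$. If $X^j_t$ is the state of agent $j$, the team's *path* $z$ and its return are

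$$z_t=\frac1N\sum_j\psi^j_t(X^j_t),\qquad G(z)=\sum_t p_t\,g_t(z_t).$$

Each $g_t:[-1,1]^d\to\mathbb R$ is 1-Lipschitz for $\|\cdot\|_\infty$, and the weights $p_t\ge0$ sum to one. Thus $G$ is 1-Lipschitz for the seminorm $\|z\|=\sum_tp_t\|z_t\|_\infty$, in which all distances between paths are measured.

**Policies** A *centralized* policy sees the entire joint history. Its largest expected return from $x\in[q]^N$ is $V^*(x)$. Under an *independent* policy, each agent uses only its own history and private randomness.

Let $K$ be the set of mean paths $\mathbb Ez$ of independent policies from the given initial condition. It is compact and convex. Its support function is

$$h_K(y)=\max_{m\in K}\langle m,y\rangle,\qquad \langle m,y\rangle=\sum_tp_t\,m_t\cdot y_t .$$

This is an average of $N$ single-agent optimal values. By the minimax theorem,

$$\operatorname{dist}(z,K)=\max_{y:\ \|y_t\|_1\le1\ \forall t}\big[\langle z,y\rangle-h_K(y)\big].\tag{1}$$

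**Conjunctions and Subteams** A conjunction of *order* $k$ is a product of at most $k$ indicators $1\{x_j=s\}$. For $S\in[N]^k$, the *subteam* $S$ consists of independent copies of the listed agents. Its path averages over these $k$ copies, and it uses the same $g_t$ and $p_t$. Its optimal value $V_S^*(x_S)$ is a linear combination of at most $q^k$ conjunctions of order $k$. Its set of mean paths is $K_S$.

## 3. Approach

Equation (1) turns questions about the team into questions about single agents who respond to a common signal $y$. The difficulty is that there are exponentially many signals in $H$. We remove this dependence in three steps:

(i) Decompose each agent's problem into problems with fewer states, on intervals chosen for that agent.

(ii) Give each signal a short description at each time, from which the values of all subproblems around that time can be estimated.

(iii) Apply a martingale inequality over these descriptions, one time at a time.

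These steps are used only in the analysis. The algorithms are much simpler.

### 3.1. Algorithm Details

To obtain features, draw subteams $S_1,\dots,S_T$ independently and uniformly from $[N]^k$, and take all conjunctions over the members of each. To obtain a policy, use Algorithm 1. It lets one subteam produce a target path and then finds independent policies whose mean path follows it.

**Algorithm 1: Plan**

**Input:** team model, initial state $x$, integers $k,n$

1. Draw $S\in[N]^k$ uniformly and solve the subteam by dynamic programming.
2. Simulate its optimal policy once from $x_S$, and record the path $z$.
3. For each $t$, start an exponential-weights learner on the vectors $\pm e_1,\dots,\pm e_d$.
4. **For** $i=1,\dots,n$:
   - Let $y^i_t$ be the weighted mean vector of learner $t$.
   - For each $j$, compute an optimal policy $\pi^{j,i}$ for the rewards $p_t\,y^i_t\cdot\psi^j_t(s)$.
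   - Compute the mean path $m^i$ of these $N$ policies.
   - Give each vector $v$ of learner $t$ the gain $v\cdot(z_t-m^i_t)$.
5. **Return** the policy in which each agent $j$ draws its own uniform $i\in[n]$ and follows $\pi^{j,i}$.

### 3.2. Properties and Performance Guarantees

**A Bound for All Signals at Once** Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$, and let $\rho^j_t:[q]\times\Sigma\to[0,1]$ be arbitrary. For a *signal* $y\in\Sigma^H$, let $V^j(y)$ be the largest expectation of $\sum_tp_t\rho^j_t(X^j_t,y_t)$ that agent $j$ can achieve when $y$ is fixed in advance. The first theorem says that choosing $y$ in hindsight gains almost nothing.

**Theorem 3.1** *There is an absolute constant $C$ with the following property. If $\varepsilon\in(0,1)$, the initial states are independent, and $N\ge(1+\ln|\Sigma|)^2(2q/\varepsilon)^{Cq^3}$, then every centralized policy satisfies*

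$$\mathbb E\max_{y\in\Sigma^H}\frac1N\sum_j\Big[\sum_tp_t\rho^j_t(X^j_t,y_t)-V^j(y)\Big]\le\varepsilon .$$

The proof uses four lemmas. We first make two reductions. A dummy step of weight zero can generate the initial states, so we take them to be deterministic. We can also replace step $t$ by $n_t\ge1$ steps during which the state is frozen. Letting the proportions of the $n_t$ tend to $p$ shows that it suffices to treat $p_t=1/H$.

Write $X^j_{t+1}$ as a function of the agent's state, its action and a noise variable $\omega^j_t$, with all noise variables independent. Let $\mathcal F_t$ be generated by the policy's random seed and all noise before time $t$. A *noise term* of agent $j$ is a sum $\sum_tD_t$ in which $D_t$ is bounded, is determined by $\mathcal F_t$ and $\omega^j_t$, and satisfies $\mathbb E[D_t\mid\mathcal F_t]=0$.

Fix $\eta\le1/(448q)$ with $1/\eta$ an even integer. We prove the bound $24q\eta$ for $N\ge(1+\ln|\Sigma|)^2\eta^{-O(q^3)}$. The theorem follows by taking $\eta$ of order $\varepsilon/q$.

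**Tasks and Potentials** Fix an agent and drop its index. All intervals below are intervals of integers. A *task* on $I=[t_0,t_1)$ consists of:

- nonempty state sets $\mathcal X_t\subseteq[q]$ for $t_0\le t\le t_1$, with $|\mathcal X_{t_0}|=1$;
- transitions $P_t$ between these sets, driven by $\omega_t$;
- costs $c_t(s,a)\ge0$, with at least one *free* (zero-cost) action in each state.

A task of *level* $l$ has $|\mathcal X_t|\le l$ for $t\in I$. The original problem is a task of level $q$ with zero costs.

A *run* is a trajectory whose action at time $t$ is $\mathcal F_t$-measurable. On $J\subseteq I$, its cost is $C_J$ and its payoff is $R_J(y)=\sum_{t\in J}\rho_t(X_t,y_t)-C_J$. Let $V_t(s;y)$ be the optimal expected payoff on $[t,t_1)$, and let $V(y)$ be its value at the initial state. Because free actions exist,

$$\min V_t\ge\min V_{t+1},\qquad\max V_t\le\max V_{t+1}+1.\tag{2}$$

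A *potential of height $\Lambda$* on $J$ is a family $w_t:\mathcal X_t\to[0,\Lambda]$, defined on $J$ and at its right endpoint, such that $P_tw_{t+1}(s,a)\le w_t(s)+c_t(s,a)$. Along a run, put $\tilde w_t=w_t(X_t)$ and $\xi_t=\tilde w_{t+1}-\mathbb E[\tilde w_{t+1}\mid\mathcal F_t]$.

**Lemma 3.2** *Let $\tau_0\le\tau_1\le\cdots$ be finitely many stopping times, running from the left endpoint of $J$ to its right endpoint. There are $\mathcal F_t$-measurable $b_t\in[0,2\Lambda]$ with*

$$\sum_i(\tilde w_{\tau_{i+1}}-\tilde w_{\tau_i})^2\le\Lambda^2+2\Lambda C_J+\sum_{t\in J}b_t\xi_t .$$

*Moreover, $\mathbb E\sum_{t\in J}\xi_t^2\le\Lambda^2+2\Lambda\,\mathbb EC_J$.*

**Proof** Sum the identity

$$(w'-w)^2=(\Lambda-w')^2-(\Lambda-w)^2+2(\Lambda-w)(w'-w)$$

over consecutive stopping times, and use $\tilde w_{t+1}-\tilde w_t\le c_t+\xi_t$. This gives the first claim, with $b_t=2(\Lambda-\tilde w_{\tau_i})$ for $\tau_i\le t<\tau_{i+1}$. For the second, stop at every time and take expectations. ∎

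**Removing One State** We now split a task of level $l\ge2$ into children of level $l-1$. Write $\operatorname{span}=\max-\min$, and let $\Delta_t=\max_y\operatorname{span}V_t(\cdot;y)$. It vanishes at $t_0$ and $t_1$.

Partition $I$ greedily into *blocks*. A block that starts at $\alpha_0$ has as its right endpoint the first $t>\alpha_0$ with $\Delta_t\le\eta(t-\alpha_0)$. Let $V^J(s;y)$ be the optimal payoff on the block $J=[\alpha_0,t)$ alone. Then $V^J(s;y)\le V_{\alpha_0}(s;y)-\min V_t$, so

$$\max_sV^J(s;y)\le\min V_{\alpha_0}-\min V_t+\Delta_{\alpha_0}.$$

Summing over blocks gives

$$\sum_J\max_sV^J(s;y)\le V(y)+\eta|I|.\tag{3}$$

Fix a block $J$ of length $\ell$. Cut it into *pieces* $J_i=[\alpha_{i-1},\alpha_i)$, $1\le i\le m$, of length $\max(1,\lfloor\eta^8\ell\rfloor)$, the last possibly shorter. Then $m\le3\eta^{-8}$.

For each piece and each $s\in\mathcal X_{\alpha_{i-1}}$, we will choose nonempty *kept sets* of at most $l-1$ states at the times $\alpha_{i-1}<t<\alpha_i$. A run *exits* in $J_i$ when it first visits a state outside the kept sets for $s=X_{\alpha_{i-1}}$. Put $E_i=|J_i|$ if it exits and $E_i=0$ otherwise.

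**Lemma 3.3** *The kept sets can be chosen so that every run on $J$, from any starting state, satisfies*

$$\sum_iE_i\le3\eta\ell+\eta C_J+M_J,$$

*where $M_J$ is a noise term with $\mathbb EM_J^2\le\ell^2+\ell\,\mathbb EC_J$.*

**Proof** If $\eta^8\ell<1$, every piece has length one and there are no exits. Otherwise, group consecutive pieces into *segments* of $\eta^{-6}/2$ pieces, the last possibly with fewer. There are at most $7\eta^{-2}$ segments, each of length at most $\eta^2\ell/2$.

In segments that start before $\alpha_0+\eta\ell$, keep one arbitrary state at each time. These segments contribute at most $2\eta\ell$ to $\sum_iE_i$.

Let any other segment $L$ start at time $\tau$. The block did not end at $\tau$, so some signal $y^\circ$ has $\operatorname{span}V_\tau(\cdot;y^\circ)>\eta^2\ell$. Set

$$w_t=V_t(\cdot;y^\circ)-\min V_{\alpha_m}(\cdot;y^\circ).$$

By the Bellman equation, (2) and $\Delta_{\alpha_m}\le\eta\ell$, this is a potential of height $2\ell$. By (2), its span exceeds $\eta^2\ell/2$ throughout $L$.

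For a piece $J_i\subseteq L$ and a starting state $s$, keep the states $s'$ with

$$|w_t(s')-w_{\alpha_{i-1}}(s)|\le\eta^2\ell/4 .$$

This omits at least one state of $\mathcal X_t$. If it omits all of them, keep an arbitrary one.

An exit now forces $\tilde w$ to move by more than $\eta^2\ell/4$ from the start of the piece. Apply Lemma 3.2, stopping at piece boundaries and at exits. Each piece has length at most $\eta^8\ell$, so

$$\sum_{J_i\subseteq L}E_i\le64\eta^4(\ell+C_L)+\sum_{t\in L}b'_t\xi_t,\qquad0\le b'_t\le64\eta^4 .$$

Summed over segments, the first term is at most $448\eta^2\ell+64\eta^4C_J\le\eta\ell+\eta C_J$. Let $M_J$ be the sum of the second terms. Lemma 3.2 gives

$$\mathbb EM_J^2\le(64\eta^4)^2\big(28\eta^{-2}\ell^2+4\ell\,\mathbb EC_J\big)\le\ell^2+\ell\,\mathbb EC_J.\qquad∎$$

The *grid* of the block is the set of multiples of $\eta^9\ell$ in $[0,\ell]$. For a piece $J_i$ and a grid-valued function $\kappa$ on $\mathcal X_{\alpha_i}$, define

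$$u^\kappa_{\alpha_i}=\kappa,\qquad u^\kappa_t(s)=\max_a\big[P_tu^\kappa_{t+1}(s,a)-c_t(s,a)\big],$$

$$c^\kappa_t(s,a)=u^\kappa_t(s)+c_t(s,a)-P_tu^\kappa_{t+1}(s,a).$$

Then $u^\kappa$ is a potential of height $\ell$. The costs $c^\kappa$ are nonnegative, with a free action in each state. Telescoping along any run gives

$$R_{J_i}(y)+\kappa(X_{\alpha_i})=u^\kappa_{\alpha_{i-1}}(X_{\alpha_{i-1}})+M_{i,\kappa}+\sum_{t\in J_i}(\rho_t-c^\kappa_t).\tag{4}$$

Here $M_{i,\kappa}$ is the sum of the $\xi_t$ for $u^\kappa$. It is a noise term, and $\mathbb EM_{i,\kappa}^2\le\ell^2+2\ell\,\mathbb EC_J$ by Lemma 3.2.

The *child* $(i,\kappa,s)$ is the task on $J_i$ that starts at $s$, uses the kept sets at interior times, ends in $\mathcal X_{\alpha_i}$, and has costs $c^\kappa$. Transitions to omitted states are redirected to a fixed kept state. We assign it level $l-1$.

A run of the parent induces a run of each child. If $X_{\alpha_{i-1}}=s$, the child copies the parent until the exit and uses free actions afterwards. Otherwise it uses free actions throughout.

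Repeating the construction down to level 1 gives each agent a tree of tasks, with induced runs and noise terms. None of these depends on the signal.

**Estimating Values** Fix a signal $y$. Suppose each non-root task $\mathcal T$, on the interval $I_{\mathcal T}$, is given an *estimate* $\hat v_{\mathcal T}\in[0,|I_{\mathcal T}|]$. In each block, define $\kappa_m=0$ and

$$\kappa_{i-1}(s)=u^{\kappa_i}_{\alpha_{i-1}}(s)+\hat v_{(i,\kappa_i,s)},\quad\text{rounded down to the grid.}$$

These values stay in $[0,\ell]$, since $\max\kappa_{i-1}\le\max\kappa_i+|J_i|$.

The *density* of a task at a time in one of its blocks is that block's $\max_s\kappa_0(s)/\ell$. For a task of level 1, the density is $\rho_t(s,y_t)$ at its only state. Let $\bar v_{\mathcal T}$ be the sum of the density over $I_{\mathcal T}$. The estimates are *accurate outside* a set of times $B$ if every child $\mathcal T$ of every block $J$ satisfies

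$$|\hat v_{\mathcal T}-\bar v_{\mathcal T}|\le\eta^9|J|+|B\cap I_{\mathcal T}|.\tag{5}$$

Put $\beta(I)=10\eta|I|+|B\cap I|$. Define $Z=0$ at level 1, and at higher levels

$$Z=\frac1{1+\eta}\sum_J\Big[M_J+\sum_i\big(M_{i,\kappa_i}+Z_{(i,\kappa_i,X_{\alpha_{i-1}})}\big)\Big].\tag{6}$$

**Lemma 3.4** *If the estimates are accurate outside $B$, then every task of level $l$ on an interval $I$ satisfies*

$$R_I(y)\le\bar v+(l-1)\beta(I)+Z\qquad\text{and}\qquad\bar v\le V(y)+(l-1)\beta(I).$$

**Proof** At level 1, $R_I(y)\le V(y)=\bar v$. For $l\ge2$ we use induction and work in one block.

For the first inequality, apply (4) with $\kappa=\kappa_i$. Its last sum is at most $E_i$ plus the payoff of the child $(i,\kappa_i,X_{\alpha_{i-1}})$. Indeed, the two runs agree before the exit. From then on, the parent's terms are at most one and the child's are nonnegative.

Bound the child's payoff by induction and (5), and sum over $i$. The $\kappa_i$ telescope. Estimation and rounding cost at most $2m\eta^9\ell+|B\cap J|\le6\eta\ell+|B\cap J|$. With Lemma 3.3,

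$$R_J\le\max\kappa_0+9\eta\ell+|B\cap J|+(l-2)\beta(J)+\eta C_J+Z_J,$$

where $Z_J$ is the bracket in (6). Since $C_J\le\ell-R_J$,

$$(1+\eta)R_J\le\max\kappa_0+(l-1)\beta(J)+Z_J .$$

The first two terms on the right are nonnegative. Dividing by $1+\eta$ and summing over blocks proves the first inequality.

For the second, start the block at a state that maximizes $\kappa_0$. On entering $J_i$ at $s$, follow an optimal policy of the child $(i,\kappa_i,s)$ until the exit. Then use actions that are free for $c^{\kappa_i}$. Now the last sum in (4) is at least the child's payoff minus $E_i$. Taking expectations and using induction, (5) and Lemma 3.3,

$$\mathbb ER_J\ge\max\kappa_0-6\eta\ell-|B\cap J|-(l-2)\beta(J)-\eta\,\mathbb EC_J .$$

We have $\mathbb EC_J\le\ell-\mathbb ER_J$ and $\max_sV^J(s;y)\ge\max(0,\mathbb ER_J)\ge(1-\eta)\mathbb ER_J$. Hence

$$\max\kappa_0\le\max_sV^J(s;y)+7\eta\ell+|B\cap J|+(l-2)\beta(J).$$

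Sum over blocks and apply (3). ∎

**Short Local Descriptions** Different agents have unrelated blocks, possibly on $N$ different time scales. The next lemma handles all of them together. A *query* on a finite alphabet $\mathcal Y$ is an interval $J\subseteq[0,H)$ with a function $f:J\times\mathcal Y\to[0,1]$. Its answer on $Y\in\mathcal Y^H$ is $\sum_{t\in J}f(t,Y_t)$. Below, "determines" refers to a decoding rule that does not depend on the word being described.

**Lemma 3.5** *Let $|\mathcal Y|\ge2$, $W\ge1$ and $\zeta,\theta\in(0,1)$. Fix a list of queries whose intervals have total length at most $WH$. There is an alphabet $\mathcal Y'$ with*

$$\ln|\mathcal Y'|=O\big(\zeta^{-2}\theta^{-1}\ln(2W/\theta)\ln|\mathcal Y|\big)$$

*such that each $Y\in\mathcal Y^H$ has approximate answers, a word $Y'\in\mathcal Y'^H$, and a set of at most $\theta H$ bad times with these properties:*

- *The approximate answer to a query on $J$ lies in $[0,\sum_{t\in J}\max_\sigma f(t,\sigma)]$ and is within $\zeta|J|$ of the true answer.*
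- *The pair $(t,Y'_t)$ determines $Y_t$ and whether $t$ is bad. If $t$ is not bad, it also determines the approximate answers to all queries whose intervals contain $t$.*

**Proof** Maintain a distribution $\mu_t$ on $\mathcal Y$ for each $t$, initially uniform. Process the queries in a fixed order of nonincreasing length.

For the current query, predict $\sum_{t\in J}\mathbb E_{\mu_t}f(t,\cdot)$. While this misses the answer by more than $\zeta|J|$, multiply $\mu_t(\sigma)$ by $e^{\pm\zeta f(t,\sigma)}$ for all $t\in J$ and renormalize. The sign is that of the answer minus the prediction. The prediction when this loop ends is the approximate answer.

By Hoeffding's lemma, an update raises $\sum_t\ln\mu_t(Y_t)$ by at least $\zeta^2|J|-\zeta^2|J|/8$. This sum starts at $-H\ln|\mathcal Y|$ and is never positive. So the intervals of all updates have total length at most $2\zeta^{-2}H\ln|\mathcal Y|$.

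Let $3J$ be $J$ extended by $|J|$ on each side. Let $\mathcal L_t$ be the ordered list of updates with $t\in3J$, each recorded as a query and a sign. Suppose a query's interval $J'$ contains $t$. Any earlier interval $J$ that meets $J'$ is at least as long, so $t\in3J$. Thus $\mathcal L_t$ contains every update that affects this query's approximate answer, and replaying those updates recovers it.

Let $n_t$ count the queries with $t\in3J$. Then

$$\sum_t|\mathcal L_t|\le6\zeta^{-2}H\ln|\mathcal Y|,\qquad\sum_tn_t\le3WH.$$

Call $t$ bad if $|\mathcal L_t|>12\zeta^{-2}\theta^{-1}\ln|\mathcal Y|$ or $n_t>6W/\theta$. At most $\theta H$ times are bad. Let $Y'_t$ consist of $Y_t$ and either a flag marking $t$ as bad or the list $\mathcal L_t$. In the list, a query is named by its rank among the $n_t$ candidates. This gives the stated alphabet size. ∎

**Proof of Theorem 3.1** *Size of the trees.* Each piece has at most $\Gamma=q(1+\eta^{-9})^q$ children. Put $\Theta=8\Gamma\eta^{-8}$ and $\Omega=\Theta^q=\eta^{-O(q^2)}$. A block has at most $\Theta/2$ children and at most $\Theta/2$ noise terms. For one agent, at most $\Gamma^h$ tasks at depth $h$ cover a given time. So the blocks containing that time have at most $\Omega$ children and at most $\Omega$ noise terms in total.

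By (4), a child on $J_i$ has expected cost at most $\ell+\mathbb EC_{J_i}$. Length plus expected cost, summed over the children of $J$, is therefore at most

$$\Gamma\big((m+1)\ell+\mathbb EC_J\big)\le\Theta(\ell+\mathbb EC_J).$$

The sum of $\mathbb EM^2/\ell$ over the noise terms of $J$ is also at most $\Theta(\ell+\mathbb EC_J)$. The root has length $H$ and no cost. Indexing one agent's noise terms by $\nu$ and their blocks by $J_\nu$, we get

$$\sum_\nu\mathbb EM_\nu^2/|J_\nu|\le\Omega H.\tag{7}$$

*Choice of estimates.* Set $\zeta=\eta^9$ and $\theta=\eta^2/(q\Omega^2)$. Starting from the word $y$, apply Lemma 3.5 once for each level $l=1,\dots,q-1$, to all agents together.

We maintain the following invariant before stage $l$. The current symbol at time $t$ determines whether $t$ has been declared bad. If it has not, the symbol determines the density at $t$ of every level-$l$ task covering $t$. This holds for $l=1$.

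At stage $l$, ask one query for each level-$l$ task $\mathcal T$. Its interval is the parent block. Its function is the decoded density of $\mathcal T$, set to zero outside $I_{\mathcal T}$, at bad times, and on symbols that never occur. We may take $W=N\Omega$. Let $\hat v_{\mathcal T}$ be the approximate answer.

At a time that is still not bad, the new symbol determines the estimates made so far for all children of all blocks containing that time. It therefore determines the $\kappa_i$ of those blocks, and so the densities at level $l+1$.

The final estimates are accurate outside the set $B$ of all bad times, and $|B|\le q\theta H=\eta^2H/\Omega^2$. The final word $Y$ has an alphabet $\mathcal Y$ with

$$\ln|\mathcal Y|\le\eta^{-O(q^3)}(\ln2N)^q\ln|\Sigma|.\tag{8}$$

Apply Lemma 3.4 at the roots. For every $y$, the average in the theorem is at most

$$22q\eta+\frac1{NH}\sum_jZ^j(y).$$

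*The noise terms.* Unrolling (6) gives $Z^j(y)=\sum_\nu\chi_\nu(y)\tilde M_\nu$. Here $\tilde M_\nu$ is $M_\nu$ times a power of $1/(1+\eta)$ and the indicators that each child on the way to $\nu$ was entered at its starting state. It is still a noise term of agent $j$, and it does not depend on $y$. The factor $\chi_\nu(y)\in\{0,1\}$ records whether every grid function $\kappa$ on the way to $\nu$ is the selected $\kappa_i$.

All blocks above $J_\nu$ contain it. So for $t\in J_\nu\setminus B$, the pair $(t,Y_t)$ determines $\chi_\nu(y)$. Write this value as $\chi_\nu(t,Y_t)$, and set $\chi_\nu(t,\sigma)=0$ for all other symbols.

Spread each term $\chi_\nu(y)\tilde M_\nu$ evenly over the times of $J_\nu$, and put

$$Q^j_t=\sum_{\nu:\,t\in J_\nu}\tilde M_\nu^2/|J_\nu|^2,$$

where $\nu$ ranges over the terms of agent $j$. By (7), $\sum_t\mathbb EQ^j_t\le\Omega H$.

By Cauchy–Schwarz, the bad times contribute at most $(|B|\,\Omega\sum_tQ^j_t)^{1/2}$ to $Z^j(y)$. The expected maximum of this over $y$ is at most $\eta H$.

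Any other time $t$ contributes to $\sum_jZ^j(y)$ at most

$$U_t=\max_{\sigma\in\mathcal Y}\Big|\sum_j\sum_{\nu:\,t\in J_\nu}\chi_\nu(t,\sigma)\tilde M_\nu/|J_\nu|\Big| .$$

Reveal the noise variables one at a time, ordered by time and then by agent. The vector indexed by $\sigma$ is then a sum of martingale differences $D_i$, each involving the terms of one agent. Cauchy–Schwarz gives $\sum_i\mathbb E\|D_i\|_\infty^2\le\Omega\sum_j\mathbb EQ^j_t$.

For $p\ge2$, martingale differences satisfy $\mathbb E\|\sum_iD_i\|_p^2\le(p-1)\sum_i\mathbb E\|D_i\|_p^2$ (Pinelis, 1994). Taking $p=2+\ln|\mathcal Y|$ yields

$$\mathbb EU_t^2\le e^2(1+\ln|\mathcal Y|)\,\Omega\sum_j\mathbb EQ^j_t,$$

and therefore

$$\frac1{NH}\sum_t\mathbb EU_t\le e\,\Omega\sqrt{\frac{1+\ln|\mathcal Y|}{N}} .$$

By (8) and $(\ln2N)^q\le(2q)^q\sqrt{2N}$, this is at most $\eta$ once $N\ge(1+\ln|\Sigma|)^2\eta^{-O(q^3)}$. The total is at most $22q\eta+2\eta\le24q\eta$. ∎

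**Paths of Teams and Subteams** From now on $\varepsilon\in(0,1)$ and

$$k_0=d^2(2q/\varepsilon)^{Cq^3},$$

where the absolute constant $C$ may increase from one statement to the next. Write $\Delta(K,K')=\max_{m\in K}\operatorname{dist}(m,K')$. By (1), it equals the maximum of $h_K(y)-h_{K'}(y)$ over $\|y_t\|_1\le1$.

**Corollary 3.6** *(a) If $N\ge k_0$ and the initial states are independent, every centralized policy has $\mathbb E\operatorname{dist}(z,K)\le\varepsilon$.*

*(b) If $k\ge k_0$, the initial state is fixed and $S$ is uniform in $[N]^k$, then $\mathbb E\Delta(K_S,K)\le2\varepsilon$ and $\mathbb E\Delta(K,K_S)\le2\varepsilon$.*

**Proof** (a) Let $\Sigma$ be an $(\varepsilon/4)$-net of the $\ell_1$ unit ball, of size at most $(12/\varepsilon)^d$. Restricting $y$ to $\Sigma^H$ changes (1) by at most $\varepsilon/2$. Apply Thm. 3.1 with accuracy $\varepsilon/4$ and $\rho^j_t(s,\sigma)=(1+\sigma\cdot\psi^j_t(s))/2$.

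(b) Let $S'$ be an independent copy of $S$. Since $h_K=\mathbb Eh_{K_{S'}}$, Jensen's inequality bounds both expectations by $\mathbb E\Delta(K_S,K_{S'})$.

Generate $(S,S')$ by drawing $k$ pairs of agents and splitting each pair with a fair coin. Condition on the pairs. Treat each pair as one agent with $2q$ states, whose random initial state selects the member that goes to $S$. This team has the set of mean paths $\bar K=(K_S+K_{S'})/2$, which does not depend on the coins.

A centralized policy can observe the coins and then realize, in the mean, the point of $K_S$ farthest from $\bar K$. By convexity of the distance and part (a) for $2q$ states, $\mathbb E\Delta(K_S,\bar K)\le\varepsilon$. Finally, $\Delta(K_S,K_{S'})=2\Delta(K_S,\bar K)$. ∎

**Order of the Dependencies** We can now prove the representation result.

**Theorem 3.7** *For every team as in Sec. 2, all $N,k\ge k_0$ and every $x\in[q]^N$, a uniform $S\in[N]^k$ satisfies*

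$$\mathbb E\,|V_S^*(x_S)-V^*(x)|\le\varepsilon .$$

*For $\delta\in(0,1)$, if $T\ge2\varepsilon^{-2}\ln(2q^N/\delta)$ subteams are drawn independently, then with probability at least $1-\delta$,*

$$\max_x\Big|V^*(x)-\frac1T\sum_{i=1}^TV^*_{S_i}(x_{S_i})\Big|\le2\varepsilon .$$

*Both statements also hold for an infinite horizon with $p_t=(1-\gamma)\gamma^t$, for every $\gamma\in[0,1)$.*

**Proof** Let $\Phi(K)=\max_{m\in K}G(m)$. Corollary 3.6(a) gives $V^*(x)\le\Phi(K)+\varepsilon$. Under an independent policy, $\mathbb E\|z-\mathbb Ez\|\le\sqrt{d/N}\le\varepsilon$, so $V^*(x)\ge\Phi(K)-\varepsilon$. The same two bounds hold for each subteam.

By Corollary 3.6(b), $\mathbb E|\Phi(K_S)-\Phi(K)|\le4\varepsilon$. The total error is $6\varepsilon$, and rescaling $\varepsilon$ proves the first claim. The discounted case follows by truncating, renormalizing and letting $H\to\infty$.

All values $V^*_S(x_S)$ lie within one of $G(0)$. Hoeffding's inequality and a union bound over $x$ give the second claim. ∎

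If $N<k_0$, then $V^*$ itself has order below $k_0$. Conjunctions of bounded order therefore suffice for teams of every size.

**Quality of the Policy** Acting greedily on an approximate value function can lose a factor of the horizon. Algorithm 1 avoids this loss.

**Theorem 3.8** *For every finite-horizon team as in Sec. 2, let $N,k\ge k_0$ and $n=\lceil1000\,\varepsilon^{-2}\ln(2d)\rceil$. Algorithm 1 returns an independent policy whose expected return, averaged over the algorithm's randomness, is at least $V^*(x)-\varepsilon$.*

**Proof** Apply the previous results with accuracy $\varepsilon'=\varepsilon/11$. The recorded path satisfies $\mathbb EG(z)\ge V^*(x)-\varepsilon'$ by Thm. 3.7, and $\mathbb E\operatorname{dist}(z,K)\le3\varepsilon'$ by Corollary 3.6.

With $2d$ choices, gains in $[-2,2]$ and its standard learning rate, exponential weights has regret at most $\sqrt{8n\ln(2d)}\le n\varepsilon'$ (Cesa-Bianchi & Lugosi, 2006, Thm. 2.2). Let $\bar m$ be the average of the $m^i$. Since $\langle m^i,y^i\rangle=h_K(y^i)$, equation (1) gives

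$$\|z-\bar m\|\le\frac1n\sum_i\langle z-m^i,y^i\rangle+\varepsilon'\le\operatorname{dist}(z,K)+\varepsilon' .$$

The returned policy is independent and has mean path $\bar m$. Its return is therefore at least $G(\bar m)-\sqrt{d/N}\ge G(\bar m)-\varepsilon'$. The losses sum to at most $6\varepsilon'\le\varepsilon$. ∎

**General Interactions** The reward need not come with a small set of team averages.

**Corollary 3.9** *Keep the dynamics and weights of Sec. 2, but let the reward at time $t$ be*

$$N^{-r}\sum_{\mathbf j\in[N]^r}f_{t,\mathbf j}(x_{j_1},\dots,x_{j_r})$$

*for arbitrary functions with $|f_{t,\mathbf j}|\le1$. Then $V^*$ is uniformly within $\varepsilon$ of a linear combination of conjunctions whose order depends only on $q$, $r$ and $\varepsilon$.*

**Proof** Fix $t$. The reward is $F(v,\dots,v)$, where $F$ is an $r$-linear form on $\mathbb R^{Nq}$ with entries in $[-1,1]$, and $v=N^{-1}\sum_je_{(j,x_j)}$ has Euclidean norm $N^{-1/2}$. Put $\lambda=\varepsilon/(2r)$.

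For each of the $r$ arguments, unfold $F$ into a matrix whose rows correspond to that argument. Keep the left singular vectors with singular value at least $\lambda N^{r/2}$. The Frobenius norm shows that there are at most $q^r/\lambda^2$ of them. The row norms show that their entries are at most $q^{r/2}/(\lambda\sqrt N)$ in absolute value.

Projecting the arguments onto these vectors, one argument at a time, changes the reward by at most $r\lambda=\varepsilon/2$. Use the kept vectors, multiplied by $\lambda\sqrt Nq^{-r/2}$, as signatures, so that $d\le rq^r/\lambda^2$. The projected reward is a multilinear function of $z_t$. On $[-1,1]^d$ its Lipschitz constant is at most $rq^{r/2}(\sqrt d\,q^{r/2}/\lambda)^r$. Divide by this constant and apply Thm. 3.7 with a correspondingly smaller error. ∎

### 3.3. Computational Complexity

We count arithmetic operations and evaluations of $g_t$, with the model given. Solving a subteam costs $O(Hkd(q^2|\mathcal A|)^k)$, which does not depend on $N$. This is the cost of estimating $V^*(x)$.

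The loop of Algorithm 1 solves $nN$ single-agent problems, at a total cost of $O(nNH(q^2|\mathcal A|+qd))$. Teams with $N<k_0$ can be solved exactly within the first bound. For fixed $q$, $d$, $|\mathcal A|$ and $\varepsilon$, planning therefore takes time $O(NH)$, the size of the model.

The uniform approximation of Thm. 3.7 has at most $Tq^k$ features, of which at most $T$ are active in any state. For constant $\delta$, we can take $T=O(N\varepsilon^{-2}\ln q)$.

## 4. Limiting Examples

Two examples show that neither the bound on local states nor independent motion can be dropped.

Both use a code $\mathcal D\subseteq\{0,1\}^n$ with distance at least $n/4$ and size $2^{\Omega(n)}$, which exists by the Gilbert–Varshamov bound. For each nonempty $\mathcal C\subseteq\mathcal D$, we build a team whose values on $\mathcal C$ exceed those on $\mathcal D\setminus\mathcal C$ by at least $1/8$.

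Suppose all these value functions had order-$k$ approximations with uniform error below $1/16$. Then polynomials of degree $k$ would realize every sign pattern on $\mathcal D$. This forces $\sum_{i\le k}\binom ni\ge|\mathcal D|$, so $k=\Omega(n)$.

**Many Local States** Take $N=n$ independent agents. Agent $j$ starts at $x_j\in\{0,1\}$ and names a word $c\in\mathcal C$. It moves permanently to the state $c$ if $c_j=x_j$, and to a null state otherwise.

The later times are indexed by $b\in\{0,1\}^n$ and share all the weight equally. At time $b$, state $c$ has signature $(-1)^{b\cdot c}$ and the null state has signature zero. Let $g(z)=z^2/2$.

By orthogonality, the return is $\frac12\sum_c\phi_c^2$, where $\phi_c$ is the fraction of agents at $c$. The optimum is $1/2$ on $\mathcal C$. On $\mathcal D\setminus\mathcal C$, every $\phi_c\le3/4$, so the optimum is at most $3/8$. Since $q\le2^n+3$, the order in Thm. 3.7 must be $\Omega(\log q)$.

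**A Signalling Leader** Take one leader and $n$ followers, and list $\mathcal C$ as $c^1,\dots,c^M$. The leader starts in a waiting state. It may enter a signalling state once, at a time $t\in[M]$ of its choice. Follower $j$ holds its initial bit until then. It moves permanently to *win* if the bit equals $c^t_j$, and to *lose* otherwise.

The return is the final fraction of winners. Here $q=4$, and

$$V^*(x)=\frac{n-\operatorname{dist}_{\rm Hamming}(x,\mathcal C)}{n+1}.$$

The gap is at least $1/8$. So one agent that affects the transitions of the others can force order $\Omega(N)$.

## 5. Discussion and Related Work

Geramifard et al. (2013) analyzed a batch form of iFDD as matching pursuit and bounded its progress per added feature. Our results concern the prior question of what order is needed. They do not show that iFDD's own relevance rule finds a suitable representation. Using the values of smaller teams as components of a factored value function was proposed as a heuristic by Oliehoek et al. (2011).

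The closest guarantee is that of Anand et al. (2025), who subsample $k$ agents and obtain an optimality gap of $\tilde O(1/\sqrt k)$ at a fixed discount factor. Their local agents are identical or fall into few types. Mean-field error bounds (Cecchin, 2021; Motte & Pham, 2022), including those for non-exchangeable agents (Mekkaoui & Pham, 2026), also depend on the horizon or the discount. These models allow coupled transitions, which ours excludes.

Bounds that survive long horizons are known under other structure. Bayraktar & Jian (2026) treat linear-quadratic systems. Zhang et al. (2025) treat fully heterogeneous agents with additive rewards and budget constraints, under a mixing assumption. Their rates are much better than ours. We know of no earlier horizon-independent bound on subteam size, or on feature order, for arbitrary distinct agents with a nonconvex reward.

Thm. 3.7 is a dynamic counterpart of sampling theorems for dense constraint satisfaction (Frieze & Kannan, 1999; Alon et al., 2003), and the low-rank step in Corollary 3.9 comes from that literature. Applying those theorems directly would make each agent's entire plan a label, so the label set would grow with $H$. It would also ignore the controller's ability to react.

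Several parts of the proof have earlier sources. Cutting time and inducting on the number of states follows Newman's (2002) tester for bounded-width branching programs, which concerns a single program without chance moves. Lemma 3.2 is in the spirit of Doob's upcrossing inequality. The costs $c^\kappa$ are potential-based shaping (Ng et al., 1999). Describing an object by its list of multiplicative-weights corrections is familiar from Trevisan et al. (2009) and Hardt & Rothblum (2010). Lemma 3.5 adds the ordering by length, which makes the description local in time on all scales at once.

## 6. Conclusion and Future Work

For independently moving finite-state agents whose reward is Lipschitz in a few team averages, feature dependencies of bounded order approximate the normalized optimal value at every horizon. With the local parameters and the accuracy fixed, near-optimal planning takes linear time.

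The constants are very large, and the theorems say nothing useful about teams of a few vehicles. The main open question is the dependence on $q$, which at fixed accuracy lies between $\Omega(\log q)$ and $q^{O(q^3)}$. We also do not know whether the results extend to heterogeneous agents that share a random environment, or that only partly observe their own states.

## References

Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 67, 2003.

Anand, E., Karmarkar, I., and Qu, G. Mean-field sampling for cooperative multi-agent reinforcement learning. In *NeurIPS*, 2025.

Bayraktar, E. and Jian, J. Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise. arXiv:2601.07815, 2026.

Becker, R., Zilberstein, S., Lesser, V., and Goldman, C. V. Solving transition independent decentralized Markov decision processes. *Journal of Artificial Intelligence Research*, 22, 2004.

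Cecchin, A. Finite state N-agent and mean field control problems. *ESAIM: Control, Optimisation and Calculus of Variations*, 27, 2021.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

Geramifard, A., Doshi-Velez, F., Redding, J., Roy, N., and How, J. P. Online discovery of feature dependencies. In *ICML*, 2011.

Geramifard, A., Walsh, T. J., Roy, N., and How, J. P. Batch-iFDD for representation expansion in large MDPs. In *UAI*, 2013.

Hardt, M. and Rothblum, G. N. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

Koller, D. and Parr, R. Computing factored value functions for policies in structured MDPs. In *IJCAI*, 1999.

Mekkaoui, S. and Pham, H. Non-exchangeable mean field Markov decision processes with common noise: from Bellman equation to quantitative propagation of chaos. arXiv:2603.00009, 2026.

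Motte, M. and Pham, H. Quantitative propagation of chaos for mean field Markov decision process with common noise. arXiv:2207.12738, 2022.

Newman, I. Testing membership in languages that have small width branching programs. *SIAM Journal on Computing*, 31, 2002.

Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations: theory and application to reward shaping. In *ICML*, 1999.

Oliehoek, F. A., Whiteson, S., and Spaan, M. T. J. Exploiting agent and type independence in collaborative graphical Bayesian games. arXiv:1108.0404, 2011.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

Trevisan, L., Tulsiani, M., and Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

Zhang, X., Hong, Y., and Wang, W. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072, 2025.
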